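# Optimal symmetrization of dual-feasible functions for the vector packing problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alves, Valério de Carvalho, Clautiaux and Rietz build maximal dual-feasible functions for $m$-dimensional vector packing by forcing symmetry across a set $M$, whose choice they leave open. We study how far their bounds can be improved by fitting $M$ to the instance.

For $m=2$, with items drawn uniformly from a square centred at half the bin size, the best $M$ closes all but a vanishing fraction of the gap between the continuous and column generation bounds. Their nine procedures close only a vanishing fraction. For $m=3$, we give a polynomial-time approximation scheme for the best $M$, and we rule out an exact polynomial algorithm (for demands written in binary) unless $\mathrm{FPT}=\mathrm{W}[1]$. For every $m\ge4$, any constant ratio above $67/68$ is NP-hard. For large fixed $m$, the trivial ratio $1/m$ is optimal up to a polylogarithmic factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

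*Keywords:* Dual-feasible functions; Vector packing problem; Threshold graphs; Approximation

## 1. Introduction

In the $m$-dimensional vector packing problem, vectors of $[0,1]^m$ are assigned to as few bins as possible, with a load of at most 1 in every coordinate of every bin. Column generation gives a strong but expensive lower bound. Alves et al. (2014) introduced vector packing dual-feasible functions (VP-DFFs) to approach it quickly.

One step of their theory involves a decision that does not exist in one dimension. Their Proposition 3 makes a superadditive function maximal by raising its values on a set $M$ of large vectors. For $m=1$, the only possibility is $M=(1/2,1]$. For $m\ge2$ there are infinitely many, and the authors give two examples. Their Class II contains a similar choice, which they make within small parametric families. We ask what the best choice is worth, and when it can be found.

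The question is a weighted independent set problem in the graph that joins two items when they fit together. This graph is an intersection of $m$ threshold graphs. For the zero function, we recover essentially the bound given by pairwise incompatible items, which is known to be polynomial for $m=2$ (Spieksma, 1994; Caprara and Toth, 2001). Csirik et al. (1990) studied the related problem of packing items that all have a coordinate above $1/2$.

Two natural generalizations of the case $m=3$ are APX-hard: independent set for 3-dimensional boxes (Chlebík and Chlebíková, 2007), and clique in a union of three interval graphs (Jiang, 2012). We know of no earlier classification for three or four threshold graphs. The table summarizes the picture obtained here.

| Dimension | In polynomial time | Excluded |
|---|---|---|
| $2$ | exact (known) | |
| $3$ | ratio $1-\varepsilon$ (Theorem 2) | exact, for binary demands, unless $\mathrm{FPT}=\mathrm{W}[1]$ (Theorem 3) |
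| $m\ge4$ | ratio $1/m$ | ratios above $67/68$, unless $\mathrm P=\mathrm{NP}$ (Theorem 4) |
| large fixed $m$ | ratio $1/m$ | ratio $c\log^5m/m$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 5) |

The two results for $m=3$ are the main contribution. Theorem 5 combines known ideas. Theorem 1 shows that the choice of $M$ already matters for $m=2$, using the link between random packing and up-right matching found by Karp et al. (1984).

Section 2 states the problem. Section 3 treats two dimensions, Sections 4 and 5 three dimensions, and Section 6 the remaining cases. Section 7 concludes.

## 2. Forcing symmetry

### 2.1. Definition and notation

An instance has $n$ items with sizes $l_i\in[0,1]^m$ and integer demands $b_i$. Vectors are compared componentwise, and $w=(1,\dots,1)$. A VP-DFF is a function $f:[0,1]^m\to[0,1]$ whose values sum to at most 1 on every feasible bin. Its bound $z[f]=\sum_i b_if(l_i)$ is at most the column generation bound $z_{CG}$.

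A set $M\subseteq[0,1]^m\setminus\{w/2\}$ is *admissible* if it contains exactly one of $x$ and $w-x$ for each $x\ne w/2$, and $x+y\not\le w$ for all $x,y\in M$. Alves et al. (2014, Proposition 3) prove that if $f:[0,1]^m\to[0,1]$ is superadditive and $M$ is admissible, then

$$
f_M(x)=\begin{cases}1/2,&x=w/2,\\ 1-f(w-x),&x\in M,\\ f(x),&\text{otherwise}\end{cases}
$$

is a maximal VP-DFF.

The *symmetrization problem* asks for a set $M$ attaining $\sigma_f=\max_M z[f_M]$, given the instance and the rational values $f(l_i)$ and $f(w-l_i)$. An algorithm has ratio $\rho$ if it always achieves $\rho\sigma_f$. All our hardness results hold for $f=0$.

### 2.2. An independent set formulation

Move the origin to $w/2$. Let $V$ consist of the vectors $l_i-w/2$ that have a positive coordinate, with weights

$$\omega_i=b_i\bigl(1-f(l_i)-f(w-l_i)\bigr)\ge0.$$

We merge equal vectors and discard zero weights. The graph $G$ on $V$ joins $x$ and $y$ when $x+y\le0$. Let $\alpha(A)$ be the largest weight of an independent subset of $A$. We write ${\uparrow}A$ and ${\downarrow}A$ for the sets of points that are $\ge$, respectively $\le$, some point of $A$.

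**Lemma 1.** *We have $\sigma_f=z_0+\alpha(V)$, where $z_0\ge0$ does not depend on $M$. Every independent set $I$ yields an explicit admissible $M$ with $z[f_M]\ge z_0+\omega(I)$.*

**Proof.** By definition, $z[f_M]=z_0+\omega(V\cap M)$ for a constant $z_0\ge 0$, and $V\cap M$ is independent. Conversely, if $I$ is independent, then ${\uparrow}I$ and ${\downarrow}(-I)$ are disjoint. Let $M_0$ be the set of lexicographically positive vectors, and put

$$M={\uparrow}I\cup\bigl(M_0\setminus{\downarrow}(-I)\bigr).$$

This is an up-set that omits $0$ and contains exactly one of $\pm p$ for each $p\neq0$. If $x,y\in M$ and $x\le-y$, then $-y\in M$, a contradiction. Hence the restriction of $M$ to the cube is admissible. □

After scaling, any finite set of rational vectors, each with a positive coordinate and a positive integer weight, arises in this way with $f=0$ and $z_0=0$.

The $m$ sets $\{x\in V:x_d>0\}$ are independent and cover $V$, which gives the ratio $1/m$. For $m=2$ the graph is therefore bipartite, and a minimum cut solves the problem.

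## 3. Two dimensions: the value of the best set

Call a bounding procedure *local* if, for some constant $c$, it takes the best of at most $n^c$ measurable VP-DFFs. Each function must be determined by at most $c$ items with prescribed indices and by random numbers independent of the instance.

Procedures (a)–(i) of Alves et al. (2014) are dominated by a local one. The first five draw their parameters at random, and the best parameters of the others are determined by a bounded number of items.

**Theorem 1.** *Fix $0\le a<1/2$. Draw $n$ items with unit demands independently and uniformly from $[a,1-a]^2$. With probability $1-O(1/n)$:*

1. *$z_{CG}=n/2+\Theta(\sqrt n\log^{3/4}n)$;*
2. *the continuous bound is $n/2\pm O(\sqrt{n\log n})$, and any fixed local procedure returns at most $n/2+O(\sqrt{n\log n})$;*
3. *the best symmetrization of the zero function satisfies $\sigma_0\ge z_{CG}-O(\sqrt{n\log n})$.*

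**Proof.** Put $r=\sqrt{n\log n}$. Every VP-DFF satisfies $f(l)+f(w-l)\le1$, so its mean is at most $1/2$. Statement 2 follows from Hoeffding's inequality and a union bound, after conditioning on the data that determine each function.

Rescale the square about its centre to $[0,1]^2$. Place a plus point at each $l_i$ and a minus point at each $w-l_i$, and let $X(A)$ be the signed count in $A$. For a rectangle $R$, let $D(R)$ be the maximum of $X$ over the up-sets of $R$. Let $Q$ be the upper left quadrant and $d_n=\mathbb E D(Q)$.

For $N$ uniform points with independent random signs, a maximum up-right matching leaves $\Theta(\sqrt N\log^{3/4}N)$ points unmatched in expectation (Shor, 1986; Leighton and Shor, 1989). By the deficiency form of Hall's theorem, $d_n=\Theta(\sqrt n\log^{3/4}n)$.

*Lower bound.* Let $U$ attain $D(Q)$. Take the items in $U$, together with the items $l$ whose first coordinate exceeds $1/2$ and for which $w-l\notin U$. They form an independent set. Its size is $D(Q)$ plus the number of items in the right half of the square. One item changes $D(Q)$ by at most 2, so the bounded differences inequality gives

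$$\sigma_0\ge n/2+d_n-O(r).\tag{1}$$

*Upper bound.* Let $\pi$ be an optimal dual solution of the column generation model, and let $f(x)=\max\{\pi_i:l_i\le x\}$, with $\max\emptyset=0$. This function is monotone and satisfies $f(x)+f(w-x)\le1$. Hence

$$2z_{CG}\le n+\int_0^1X(\{f>s\})\,ds\le n+\max_{U\text{ up-set}}X(U).\tag{2}$$

Suppose the boundary of $U$ meets the diagonal at $(t,t)$. Then $U$ consists of $(t,1]^2$ and up-sets of the rectangles $[0,t]\times[t,1]$ and $[t,1]\times[0,t]$. Each rectangle has area at most $1/4$, and its interior is disjoint from its reflection through the centre.

For such a rectangle $R$, the law of $D(R)$ depends only on the area, so we may assume $R\subseteq Q$. Extending an optimal up-set of $R$ to its upward closure in $Q$ adds points whose signs have conditional mean zero. Thus $\mathbb ED(R)\le d_n$.

Round $t$ to a multiple of $1/\lceil\sqrt n\rceil$. With the required probability, this affects only $O(\sqrt n)$ points. Concentration and a union bound over the rounded values give $\max_UX(U)\le2d_n+O(r)$. Statements 1 and 3 now follow from (1), (2) and $\sigma_0\le z_{CG}$. □

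The separation grows slowly, but it is consistent with Table 1 of Alves et al. (2014). On their uniform group 2, the best procedure reaches $z_{CG}$ for $n=25$. For $n=200$, it averages 108.7, against 113.5 for column generation and 99.8 for the continuous bound.

## 4. Three dimensions: an approximation scheme

**Theorem 2.** *For $m=3$, the symmetrization problem has a polynomial-time approximation scheme.*

We show that every odd cycle of $G$ winds around the diagonal, and then peel off bipartite pieces from the inside outwards. The proof uses layering in the spirit of Baker (1994). Nets and antipodal curves were also used by Bonamy et al. (2021) for cliques in disk and unit ball graphs. Their scheme needs a bounded number of mutually non-adjacent odd cycles, which we do not assume.

A *box* is a product of three closed intervals, possibly degenerate or unbounded. A set $A$ is *symmetric* if $A=-A$. Let $C(A)={\uparrow}A\cup{\downarrow}A$ be the set of points comparable with a point of $A$. A *zigzag* is a finite sequence in which consecutive points are comparable. We use two elementary facts throughout:

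- Two points of a box are joined by a zigzag in the box, through their componentwise maximum.
- If two comparable points avoid the union of an up-set and a down-set, so does the segment between them.

Project $\mathbb R^3$ along $w$ onto the plane of zero coordinate sum. Fix $p^*=(T,-T,0)$, with $T$ so large that $p^*$ is incomparable with all points of $\pm V$ and lies outside the convex hull of their projections.

### 4.1. Odd cycles and monotone surfaces

**Lemma 2.** *Let $Z$ be the vertex set of an odd cycle of $G$, and let $\Omega_Z$ be the complement of ${\uparrow}Z\cup{\downarrow}(-Z)$. Then $0,\pm p^*\in\Omega_Z$, and the component of $0$ contains neither $p^*$ nor $-p^*$.*

**Proof.** The first assertion follows from the definitions of $V$ and $p^*$. For the cycle $x_1,\dots,x_k$, consider the closed polygon

$$x_1,-x_2,x_3,\dots,x_k,-x_1,x_2,\dots,-x_k,x_1.$$

Each of its points $q$ satisfies $x\le q\le-y$ for some $x,y\in Z$. Hence the whole line $q+\mathbb Rw$ avoids $\Omega_Z$. The winding number of the projected polygon about the projection of a point is therefore constant on each component of $\Omega_Z$. It is zero at $\pm p^*$. It is odd at $0$, because the second half of the polygon is the negative of the first. □

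**Lemma 3.** *For $0<\delta<1/2$, there is $s=O(\delta^{-1}\log\delta^{-1})$ with the following property. For every nonempty independent set $I$, there is a family of at most $s$ boxes, closed under negation and with connected union $S$, such that:*

1. *$\omega(I\cap{\downarrow}B)\le\delta\,\omega(I)$ for each box $B$ of the family;*
2. *if $p\le p'$, some point of $S$ is comparable with both;*
3. *if $x\in{\downarrow}S$, then $S\cap{\uparrow}x$ is connected, and for each $y\ge x$ it contains a point comparable with $y$.*

**Proof.** Orthants have bounded VC-dimension. By the net theorem of Haussler and Welzl (1987), some $R\subseteq I$ of size $O(\delta^{-1}\log\delta^{-1})$ meets every lower orthant that holds more than a fraction $\delta$ of the weight of $I$. For small $\eta>0$, the set $R'=R-\eta w$ still has no two points, equal or not, with sum $\le0$. Let $S$ be the boundary of the up-set

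$$U={\uparrow}R'\cup\bigl(\{y:y_1>0\}\setminus{\downarrow}(-R')\bigr).$$

The down-sets $-U$ and $\mathbb R^3\setminus U$ agree off the plane $y_1=0$. They therefore have the same boundary, so $S=-S$.

For $t<0$, the section of $U$ at $y_1=t$ is bounded by a staircase. As $t$ increases, the staircase changes at most $|R|$ times, and each change creates at most four edges, counting shortened ones. Every edge sweeps out a box. The region gained at a change splits into a number of rectangles proportional to the number of edges created or destroyed. The part of $S$ in $y_1=0$ lies between two staircases with $O(|R|)$ edges, and the part in $y_1>0$ follows by symmetry. Thus $S$ is a union of $O(|R|)$ boxes, to which we add their negatives.

The points of $R$ lie in the interior of $U$, which is an up-set. So $R$ avoids ${\downarrow}S$, and statement 1 follows.

Every line parallel to $w$ meets $S$ in a single point, which depends continuously on the line. In particular, $S$ is connected. For statement 2, extend the segment from $p$ to $p'$ by rays in directions $-w$ and $w$. This increasing path must meet $S$.

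For statement 3, note that $x$ is not interior to $U$. The path from $x$ to $y$ and onwards in direction $w$ therefore meets $S$. Moreover, for $q\in S\cap{\uparrow}x$, the segment from $x$ to $q$ avoids the interior of $U$. Pushing it up along $w$ onto $S$ gives a path in $S\cap{\uparrow}x$ that joins $q$ to a point independent of $q$. □

### 4.2. Peeling off a bipartite piece

Fix $0<\varepsilon\le1/7$, and choose $\delta$ so that $\delta\sqrt s\le\varepsilon^2$. This is possible with $s=O(\varepsilon^{-4}\log^2\varepsilon^{-1})$.

For a set $E$, put $\widehat E=\{q:C(\{q\})\subseteq C(E)\}$. A *core* is a nonempty symmetric union $E$ of at most $s$ boxes, each point of which is joined to $0$ by a zigzag in $\widehat E$. Both $\{0\}$ and $\mathbb R^3$ are cores.

The *exterior* $Y(E)$ is the union of those components of $\mathbb R^3\setminus C(E)$ that contain $p^*$ or $-p^*$. It is symmetric and may be empty.

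**Lemma 4.** *Let $O$ be an independent set, and let $E$ be a core whose exterior $Y$ meets $O$. There are a core $E'$ with exterior $Y'\subseteq Y$ and a union $F$ of at most $s$ boxes such that*

$$P=(V\cap Y)\setminus{\downarrow}(Y'\cup F)$$

*induces a bipartite graph, has no edge to $V\cap Y'$, and satisfies*

$$\omega(O\cap P)\ge(1-3\varepsilon)\,\omega\bigl((O\cap Y)\setminus Y'\bigr)>0.$$

**Proof.** For a core $K$ with $C(E)\subseteq C(K)$, we have $Y(K)\subseteq Y$. Define its gain $g$ and its loss $\ell$ by

$$O_K=(O\cap Y)\setminus Y(K),\qquad g(K)=\omega(O_K),\qquad \ell(K)=\omega\bigl(O_K\cap{\downarrow}Y(K)\bigr).$$

Call $K$ *good* if $g(K)>0$ and $\ell(K)\le\varepsilon g(K)$. The core $\mathbb R^3$ is good. Choose a good core $E'$ of least gain $W$, and apply Lemma 3 to $I=O_{E'}$.

*Construction of $F$.* Let $\mathcal L_0$ consist of the boxes that meet $C(E)$. Let $E_i$ be the union of the boxes in $\mathcal L_0,\dots,\mathcal L_i$, and let $\mathcal L_{i+1}$ consist of the remaining boxes that meet $C(E_i)$. Lemma 3(2) gives $C(E)\subseteq C(E_0)$, so each $E_i$ is a core. Since $S$ is connected, eventually $E_i=S$ and $C(E_i)=\mathbb R^3$.

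Let $k$ be the first index for which $C(E_k)$ contains a point $p$ of $Y'\cup\{p^*\}$. Choose $B_i\in\mathcal L_i$ for $0\le i\le k$ so that $p\in C(B_k)$ and consecutive boxes contain comparable points. Let $F$ be the union of the boxes $\pm B_i$.

*Structure of $P$.* An edge from $x\in P$ to $y\in Y'$ would give $x\le-y\in Y'$, which is excluded.

Suppose that $P$ contains an odd cycle $Z$. By the definition of $P$ and symmetry, $\Omega_Z$ contains $Y'\cup F$. It also contains $\widehat E$, because $\pm Z$ avoids $C(E)$. A zigzag through $\widehat E$ and $F$ joins $0$ to $p$. Either $p=p^*$, or $p$ is connected to one of $\pm p^*$ within $Y'$. This contradicts Lemma 2.

*Loss of a layer.* For $i<k$, we have $Y'\subseteq Y(E_i)$ and hence $O_{E_i}\subseteq I$. We claim that

$$\ell(E_i)\le|\mathcal L_i|\,\delta W.\tag{3}$$

Let $x\in O_{E_i}$ with $x\le y\in Y(E_i)$. If $x$ avoided $C(E_i)$, the segment from $x$ to $y$ would place $x$ in $Y(E_i)$. Also, $x\in{\uparrow}E_i$ would force $y\in{\uparrow}E_i$. Hence $x\in{\downarrow}E_i$.

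The connected set $S\cap{\uparrow}x$ thus meets $E_i$. It also contains a point comparable with $y$, which lies outside $E_i$. It therefore contains a point common to a box of layer at most $i$ and a box of a later layer. The first box must belong to $\mathcal L_i$. Lemma 3(1) now gives (3).

*Weight below $F$.* Call an index $i<k$ *thin* if $|\mathcal L_i|\le\sqrt s$. At most $\sqrt s$ indices below $k$ are not thin. A thin index has $\ell(E_i)\le\varepsilon^2W$. By the minimality of $W$, it has either $g(E_i)<\varepsilon W$ or $g(E_i)=W$.

Let $a$ be the last thin index of the first kind, or $-1$ if there is none. Let $b$ be the next thin index, or $k$ if there is none. We bound the weight of the items of $I$ below the boxes $\pm B_i$ in three ranges.

1. For $i\le a$, these items belong to $O_{E_a}$ and weigh at most $\varepsilon W$ in total.
2. For $a<i\le b+1$, they weigh at most $2(\sqrt s+2)\delta W\le6\varepsilon^2W$.
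3. If there are indices $i\ge b+2$, then $b$ is thin and $O_{E_b}=I$. The boxes $B_{b+2},\dots,B_k$ avoid $C(E_b)$, and a zigzag through them leads to $p\in Y(E_b)$. They and their negatives therefore lie in $Y(E_b)$. The items below them weigh at most $\ell(E_b)\le\varepsilon^2W$.

Thus $\omega(I\cap{\downarrow}F)\le2\varepsilon W$. Since $E'$ is good, $\omega(I\cap{\downarrow}Y')\le\varepsilon W$, and the lemma follows. □

### 4.3. The algorithm

**Proof of Theorem 2.** Consider all grids formed by at most $6s$ planes perpendicular to each axis, with relatively open cells of all dimensions. Let $\mathcal F$ be the family of intersections of $V$ with a union of cells of one such grid. It can be listed in time $2^{O(s^3)}n^{O(s)}$.

Upward and downward closure, complementation and taking components all preserve unions of cells. Hence the sets $V\cap Y$, $V\cap Y'$ and $P$ of Lemma 4 belong to $\mathcal F$.

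For $A\in\mathcal F$, in order of increasing size, compute

$$\varphi(A)=\max\{\alpha(P)+\varphi(A')\},\qquad\varphi(\emptyset)=0.$$

The maximum runs over disjoint subsets $P,A'\in\mathcal F$ of $A$ such that $A'\ne A$, the graph on $P$ is bipartite, and no edge joins $P$ to $A'$. Each $\alpha(P)$ requires one minimum cut, and $\varphi(A)$ is the weight of an independent subset of $A$.

Let $O$ be optimal. By Lemma 4 and induction on $|V\cap Y(E)|$, every core satisfies

$$\varphi(V\cap Y(E))\ge(1-3\varepsilon)\,\omega(O\cap Y(E)).$$

Take $E=\{0\}$. The complement of $C(\{0\})$ is connected, so the only vertices outside $Y(E)$ are those with $x\ge0$. They are isolated and can all be added. Lemma 1 completes the proof. □

## 5. Three dimensions: no exact polynomial algorithm

**Theorem 3.** *Unless $\mathrm{FPT}=\mathrm W[1]$, no polynomial algorithm computes $\sigma_0$ for $m=3$ when demands are written in binary.*

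We reduce from $k$-Clique, which is W[1]-complete (Downey and Fellows, 1995). The reduction passes through a maximization problem drawn on a cylinder.

### 5.1. Networks on a cylinder

A function $\psi(x,y)$ on a product of integer intervals is *supermodular* if $\psi(x+1,y)-\psi(x,y)$ is non-decreasing in $y$. Examples are $xy$ and $-|x-y|$.

A *network* has variables with values in $\{-\nu,\dots,\nu\}$. Some are *free*. The others are drawn as disjoint trees on a cylinder with a vertical seam. A *link* is an arc joining two trees. Links meet nothing else, except that a link called a *bridge* crosses one tree once. A value changes sign whenever it is carried across the seam along a tree or a link.

The objective is a sum of integer rewards of four kinds:

- an arbitrary function of one variable;
- an arbitrary function of a free variable and one other variable;
- for an ordinary link, a supermodular function of its two end values;
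- for a bridge from $x$ to $y$ across $z$, the function
$$\lambda\bigl(2z(x+y)-|x-y|\bigr),\qquad\lambda>0.\tag{4}$$

These kinds are preserved when all arguments are negated, so the position of the seam is immaterial. We may also *split* a tree into two trees tied by a link with reward $-\Lambda|x-y|$. If $\Lambda$ exceeds the range of the rest of the objective, the optimum is unchanged.

**Lemma 5.** *A network with a free variable can be transformed into one with the same optimum and one free variable fewer. The new drawing depends only on the old drawing. For a fixed drawing and number of free variables, rewards grow by a factor polynomial in $\nu$.*

**Proof.** We first normalize the drawing. Redraw it along a fine cylindrical grid, after resolving tree vertices of high degree, so that every ordinary link has a horizontal edge and every bridge makes its crossing horizontally. Shorten each ordinary link to one horizontal edge, and each bridge to the two edges at its crossing, by giving the remainder to the end trees. Split the trees at all their horizontal edges.

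After a slight vertical stretching and perturbation, the variables are disjoint vertical *bars* on the grid columns. The links are short horizontal segments at distinct heights, and they meet columns only in bars.

Now draw a free variable $a$ as a strictly rising helix. Let it pass the height of each link at an angle outside that link. Let it make a full turn between any two consecutive heights of links or bar ends, and also below and above the whole drawing. Successive intersections of the helix with a column carry opposite values, since the seam is crossed once between them.

The helix cuts a bar into pieces, which become variables $x_1,\dots,x_t$. Extend the two end pieces until they almost reach the next turns. Then $x_i$ lies between turns with values $z_{i-1}$ and $z_i=-z_{i-1}$. Old links stay with the piece at their height, and the other rewards of the bar are assigned to $x_1$.

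Join $x_i$ to $x_{i+1}$ by a bridge across $z_i$. Add ordinary links with rewards $2\lambda z_0x_1$ and $2\lambda z_tx_t$ at the two ends. The new rewards sum to

$$2\lambda\sum_{i=1}^t(z_{i-1}+z_i)x_i-\lambda\sum_{i<t}|x_i-x_{i+1}|=-\lambda\sum_{i<t}|x_i-x_{i+1}|.$$

For large $\lambda$, all pieces of each bar agree in an optimal solution, whatever the value of $a$.

It remains to draw each reward $\psi(a,x_1)$. Write it as

$$\bigl(\psi(a,x_1)+\mu ax_1\bigr)+\mu(-a)x_1.$$

For large $\mu$, the first term is supermodular in $(a,x_1)$, and the second is supermodular in $(-a,x_1)$. The two turns next to $x_1$ carry $a$ and $-a$, so both terms can be drawn as ordinary links at the ends of $x_1$. The constants $\Lambda,\lambda,\mu$ need only exceed the earlier rewards by polynomial factors. □

**Lemma 6.** *Bridges can be replaced by ordinary links without changing the optimum, if the domain is enlarged to $\{-N,\dots,N\}$ with $N=2\nu^2+2\nu$.*

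**Proof.** At the crossing of a bridge, cut both the tree and the bridge, and insert a variable $c=(2\nu+1)\zeta+\xi$ with $|\zeta|,|\xi|\le\nu$. Tie it to the two parts of the tree by rewards $-\Lambda|z-\zeta|$. These are supermodular because $\zeta$ is non-decreasing in $c$.

Tie $c$ to $x$ by the reward $\lambda(2\zeta x-|x-\xi|)$, and to $y$ in the same way. The increment of this reward in $x$ is $\lambda(2\zeta+1)$ if $\xi>x$, and $\lambda(2\zeta-1)$ otherwise. It is non-decreasing in $c$, so the reward is supermodular. For large $\Lambda$, both parts of the tree equal $\zeta$, and maximizing over $\xi$ gives (4).

Finally, extend the rewards of the old variables to the larger domain by truncating their values to $[-\nu,\nu]$. Truncation is odd and monotone, so it preserves the sign rule and supermodularity. □

### 5.2. From networks to items

**Proof of Theorem 3.** Take a graph with vertices $1,\dots,\nu$. Start with $k$ free variables and an empty drawing. Give reward 1 to each pair of variables whose values are adjacent vertices. The optimum is $\binom k2$ exactly when there is a $k$-clique. Apply Lemma 5 $k$ times, and then Lemma 6.

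Cut the cylinder along the seam and open it into a half-plane, so that the two copies of each seam point become opposite points of the boundary line. By redrawing and splitting, we place the variables at nonzero points of the grid

$$\{iu+jv:\ i\in\mathbb Z,\ j\in\mathbb Z_{\ge0}\},\qquad u=(1,2,-3),\quad v=(2,-3,1).$$

The links become edges $\{p,p+u\}$ or $\{p,p+v\}$, none of which lies within row $j=0$. In that row, the seam imposes $x_{-p}=-x_p$. In the other rows, we use this identity to define $x_{-p}$.

A *literal* is a statement $x_p>\theta$, where $\theta\in\mathbb Z+\frac12$ and $|\theta|<N$. Two literals are contradictory exactly when they read $x_p>\theta$ and $x_{-p}>\theta'$ with $\theta+\theta'\ge0$. A set of literals with no contradictory pair is satisfiable.

Taking mixed differences writes a supermodular reward as unary terms plus a nonnegative combination of conjunctions of two literals. A unary term is a constant plus a nonnegative combination of literals on $x_p$ and $x_{-p}$. Up to a known constant, the objective is therefore the total weight of the satisfied literals and conjunctions.

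Let $\eta=1/(2N)$. Represent the literal $x_p>\theta$ by the vector $p-\eta\theta w$, and a conjunction by the componentwise minimum of its two literals. We claim that two of these vectors, equal or not, have sum $\le0$ exactly when they contain contradictory literals.

Contradictory literals clearly give a sum $\le0$. For the converse, observe that each vector is at distance less than $1/2$, in every coordinate, from an integer *base*. The base is $p$ for a literal, $p+(0,0,-3)$ for an edge $\{p,p+u\}$, and $p+(0,-3,0)$ for an edge $\{p,p+v\}$. If the sum of two vectors is $\le0$, so is the sum of their bases. A lattice point $z=iu+jv$ satisfies

$$z_1+z_2+z_3=0,\qquad 3z_1+z_3=2z_1-z_2=7j.\tag{5}$$

We distinguish three cases.

1. *Two literals.* Their points must be opposite, by the first equation of (5).
2. *A literal and a conjunction.* By (5), the only lattice points $\ge(0,0,-3)$ are $0$ and $u$, and the only ones $\ge(0,-3,0)$ are $0$ and $v$. The point of the literal is thus opposite to an end of the edge.
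3. *Two conjunctions.* Suppose $\beta$ of the two edges have direction $u$. Let $z=iu+jv$ be the sum of their initial points, so that $j\ge\beta$. The form $3y_1+y_3$ takes the value $7j-3\beta$ on the sum of the bases, which forces $j=\beta=0$. The first and third coordinates then give $i\le0$ and $-3i\le0$. The initial points are again opposite.

In every case, the vectors contain literals $x_p>\theta$ and $x_{-p}>\theta'$. Some coordinate of their sum equals $-\eta(\theta+\theta')$. In case 2, this holds because each end of an edge is strictly smaller than the other in some coordinate. In case 3, the first coordinate serves. Hence $\theta+\theta'\ge0$, which proves the claim.

In particular, each vector has a positive coordinate, and the independent sets are exactly the simultaneously satisfiable sets. By Lemma 1, $\sigma_0$ determines the optimum of the network.

The drawing is computable from $k$ alone. The instance has $O_k(\nu^4)$ items, its numbers have $O_k(\log\nu)$ bits, and it is built in time $O_k(\nu^{O(1)})$ with an absolute exponent. A polynomial algorithm for $\sigma_0$ would therefore place $k$-Clique in FPT. □

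## 6. Four or more dimensions

### 6.1. No approximation scheme

**Theorem 4.** *For every fixed $m\ge4$ and $\rho>67/68$, achieving ratio $\rho$ for the symmetrization problem is NP-hard.*

**Proof.** It suffices to treat $m=4$, since zero coordinates can be appended to the vectors of $V$. Consider a Max-Cut instance with vertices $1,\dots,\nu$, none isolated, with $e$ edges and optimum $\kappa\ge e/2$. Put $T=2\nu$. For each vertex $i$ and each ordered pair $(i,j)$ of adjacent vertices, define

$$
\begin{aligned}
p_i&=(T+i,\ T-i,\ -2T,\ -2T),\\
q_i&=(-T-i,\ -T+i,\ -T+i,\ T-i),\\
r_{ij}&=(-T-i,\ -T+i,\ T-j,\ -T+j).
\end{aligned}
$$

The three families are positive in coordinates 1, 4 and 3, respectively, so each is independent. Adding vectors from different families shows that the edges of $G$ are exactly $p_iq_i$, $p_ir_{ij}$ and $q_jr_{ij}$. Give $p_i$ and $q_i$ weight $3\deg(i)$, and give $r_{ij}$ weight 4.

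An independent set puts vertex $i$ on one side of a cut if it contains $p_i$, and on the other if it contains $q_i$. Otherwise $i$ is undecided. Distribute the weights over the edges of the Max-Cut instance. An edge receives at most 10 if it is cut, 6 if its ends are on the same side, 7 if exactly one end is undecided, and 8 if both are.

Place the undecided vertices at random, and derandomize by conditional expectations. An independent set of weight $W$ then yields a cut of size at least $(W-6e)/4$. Conversely, a maximum cut yields weight $6e+4\kappa$. Hence $\alpha(V)=6e+4\kappa\le16\kappa$.

Ratio $\rho$ thus gives ratio $1-4(1-\rho)>16/17$ for Max-Cut, which is NP-hard (Håstad, 2001; Trevisan et al., 2000). □

### 6.2. Large dimensions

For large fixed $\Delta$, achieving ratio $c_0\log^2\Delta/\Delta$ for independent set in graphs of maximum degree $\Delta$ is NP-hard under randomized reductions, for an absolute constant $c_0$ (Bhangale and Khot, 2019). Francis et al. (2022) represent these graphs as intersections of $O(\Delta\log^{2+o(1)}\Delta)$ threshold graphs. We give a slightly weaker algorithmic version, following the method of Füredi and Kahn (1986).

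**Theorem 5.** *There is a constant $c$ such that, for every sufficiently large fixed $m$, no polynomial algorithm for the symmetrization problem has ratio $c\log^5m/m$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

**Proof.** It suffices to realize any graph $H$ of maximum degree $\Delta$ as $G$ in dimension $O(\Delta\log^3\Delta)$.

An independent set $J=\{u_1,\dots,u_t\}$ of $H$ defines a coordinate. It equals $i$ at $u_i$, and at $v\notin J$ it equals minus the largest index of a neighbour of $v$ in $J$ (zero if there is none). Reversing the order defines a second coordinate. Every edge has nonpositive sum in both.

Suppose that $u\in J$, and that $v$ is not adjacent to $u$ and has at most one neighbour in $J$. Then $u$ and $v$ have positive sum in one of the two coordinates. This includes $v=u$. We therefore need a family of sets $J$ that serves every non-adjacent pair in this way.

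By the algorithmic local lemma (Moser and Tardos, 2010), partition the vertices into $\Delta$ classes so that each vertex has at most $a=\lceil\log\Delta\rceil$ neighbours in each class. In a random partition, a vertex fails with probability at most $\Delta/a!$, and this event depends on at most $\Delta^2$ others.

Next, colour the vertices greedily with $\Delta^2+1$ colours so that vertices at distance at most two differ. Choose $O(a^2\log\Delta)$ sets of colours such that, for each colour and any $2a$ others, some set contains the first and none of the others. Random sets of density $1/(2a+1)$ have this property.

For each class and each set of colours, let $J$ be the set of isolated vertices in the subgraph induced by the vertices of that class with those colours. Given non-adjacent $u$ and $v$, take the class of $u$. Take a set that contains the colour of $u$ and no other colour of a neighbour of $u$ or $v$ in that class. Then $u\in J$. All neighbours of $v$ in $J$ have the same colour, so there is at most one. □

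### 6.3. Functions of Class II

A Class II function of Alves et al. (2014, Proposition 6) equals 0 on a down-set $D$ disjoint from $w-D$, equals 1 on $w-D$, and agrees with a given maximal VP-DFF $g$ elsewhere.

**Corollary 1.** *Theorems 3–5 also hold for the best choice of $D$ in Class II with $g(x)=x_1$.*

**Proof.** Subtracting a small multiple of $w$ from the vectors of $V$ preserves $G$ and makes their first coordinates nonzero. An odd increasing change of that coordinate also preserves $G$. We may thus assume that every item has its first size within $\eta$ of 0 or 1.

For any Class II function, the items with value above $1/2$ are independent, and the others have value at most $\eta$. Conversely, an independent set $I$ of items receives value 1 when $w-D$ is its upward closure. The two problems therefore differ by at most $\eta\sum_ib_i$, which can be made arbitrarily small. □

## 7. Conclusions

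The choice of $M$ can account for almost all the advantage of column generation. On the random two-dimensional instances of Theorem 1, optimally symmetrizing the zero function asymptotically closes the gap. Under the stated complexity assumptions, exact optimization of $M$ in polynomial time stops at dimension two, and approximation schemes stop at dimension three.

These limits concern symmetrization and Class II, and do not apply to arbitrary VP-DFFs. The scheme of Theorem 2 has a large exponent and is not intended for use within branch-and-bound. For $m=3$, we have not determined whether the problem is NP-hard, or whether it is polynomial for unit demands.
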